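# EXACT TAILS AND UPPER FUNCTIONS OF AN EMPIRICAL DISTRIBUTION FUNCTION UNDER SMALL PREDICTABLE SHIFTS

Claude

*Autonomous unpublished manuscript*

Suppose $G$ has a density of bounded variation which is continuous, with a value $\gamma>0$, at the median. Let $V_n$ have the law $G$ given $V_1,\dots,V_{n-1},Z_1,\dots,Z_n$. Let $G_n$ be the empirical distribution function of the $V_j+Z_j$, and put $F_n=n^{-1}\sum_{j\le n}G(\cdot-Z_j)$. If $|Z_j|\le a$, where $a\to0$, and if $x\to\infty$, $x=o(n^{1/6})$, then the largest possible value of $P\{n^{1/2}\sup(G_n-F_n)\ge x\}$ is asymptotic to $(1+(32/\pi)^{1/2}\gamma ax)e^{-2x^2}$. If $a_n$ is nonincreasing and $\lambda_n>0$ is nondecreasing, then $n^{1/2}\sup|G_n-F_n|\le\lambda_n$ eventually, almost surely, for all shifts with $|Z_n|\le a_n$, if and only if $\sum n^{-1}\lambda_n^2(1+a_n\lambda_n)e^{-2\lambda_n^2}<\infty$. Thus shifts tending to zero can violate both the Dvoretzky–Kiefer–Wolfowitz inequality and Chung's integral test. If $G$ also has a finite mean, the class of all predictable shifts has the same upper functions as the class of those tending to zero.

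## 1. Introduction

Fabian (1973) estimates $g'/g$ from observations $V_j+Z_j$, where the shift $Z_j$ is fixed before $V_j$ is drawn from the density $g$, and $Z_j\to0$. The probabilistic part of his argument is his Lemma 2.1, which asserts that $n^r\sup|G_n-F_n|\to0$ for $r<\frac12$. We determine exactly how far this bound can be improved under the hypotheses of his main theorem, provided $g$ is positive at the median. No rate is claimed for the estimator of $g'/g$ itself.

The lemma is stated for every $G$, but some condition is needed, because its proof applies a bound for fixed points to a random partition. Let $V_j$ be $0$ or $1$ with equal probabilities, $Z_1=\frac12$ and $Z_{j+1}=Z_j+(1-2V_j)2^{-j-1}$. Then
$$(G_n-F_n)(Z_{n+1})=(2n)^{-1}\#\{j\le n;\,V_j=0\}\to\tfrac14 .$$
This bisection is familiar in sequential learning (cf. Rakhlin, Sridharan and Tewari (2015)). Fabian's main theorem is unaffected, as Corollary (2.5) below shows.

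Write $D_n=n^{1/2}\sup|G_n-F_n|$. Without shifts, $P\{D_n\ge x\}\le2e^{-2x^2}$ (Dvoretzky, Kiefer and Wolfowitz (1956), Massart (1990)). For continuous $G$ the upper functions of $D_n$ are then given by the test $\sum n^{-1}\lambda_n^2e^{-2\lambda_n^2}<\infty$ of Chung (1949). By Bretagnolle (1981), the inequality survives arbitrary nonrandom shifts with $2$ replaced by $2e$. Small predictable shifts leave the weak limit unchanged (cf. Koul and Ossiander (1994)). For adaptively chosen laws with bounded densities, bounds with logarithmic losses are given by Rakhlin, Sridharan and Tewari (2011), Mineiro and Howard (2023), and Haghtalab, Roughgarden and Shetty (2024).

One might therefore expect the classical statements to remain true when $Z_n\to0$. They do not, and the extremal shifts are simple: *move the median of the next observation toward the point where $G_n-F_n$ is now largest.*

Several ideas in the proofs are borrowed. The rule resembles the feedback scheme of Horstein (1963). The partition into small cells follows Pickands (1969) and Talagrand (1994), and the mixture of likelihood ratios follows Siegmund and Yakir (2000). Lemma (2.1) combines the classical Poissonization argument with an inequality of Pinelis (2006).

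## 2. The results

Let $Y_j$ be adapted to increasing $\sigma$-fields $\mathscr F_j$. Let $H_j$ denote both the conditional law of $Y_j$ given $\mathscr F_{j-1}$ and its distribution function, and put
$$M_k(t)=\sum_{j\le k}[\chi_{\{Y_j\le t\}}-H_j(t)].$$

In the *shift model*, $Y_j=V_j+Z_j$, where $Z_j$ is $\mathscr F_{j-1}$-measurable and $V_j$ has conditional law $G$ with density $g$. Then $M_n=n(G_n-F_n)$, and we set $D_n^+=n^{-1/2}\sup M_n$. This model is assumed everywhere except in (2.1) and (2.9).

We translate the median to $0$ and call $g$ *regular* if it has bounded variation, is continuous at $0$, and $\gamma=g(0)>0$. Fabian's densities have the first two properties, since they are continuous and $\int|g'|\le I(g)^{1/2}$, where $I(g)$ is the Fisher information.

If $g$ has bounded variation and $|Z_j|\le\bar a$, then every $H_j$ is dominated by the *envelope measure*, whose density is $\sup_{|z|\le\bar a}g(t-z)$. This density is bounded and integrable, being at most $g(t)$ plus the variation of $g$ on $[t-\bar a,t+\bar a]$.

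The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The positive constants $c,C$ are absolute in (2.1), (2.4) and (2.6). Elsewhere they may depend on $g$ and $\bar a$. Bounds for $-M_k$ follow from those for $M_k$ by reflecting the line.

**(2.1) LEMMA.** *Suppose $J$ is a closed interval with left endpoint $t\ge-\infty$, and $H_j\le\nu$ on $J$ for all $j$, where $\nu$ is a nonrandom nonatomic measure with $w=\nu(J)<\infty$.*

(i) *Let $\Pi$ be a centered Poisson process of unit rate, multiplied by $\kappa=e/(e-1)$. If $\Psi(f)=\psi(\sup_J[\pm f+f_0])$, with $\psi$ convex and nondecreasing and $f_0$ bounded and right continuous, then*
$$E\Psi(M_k-M_k(t))\le E\Psi(\Pi(k\nu(t,\cdot\,])).\tag{1}$$
*In particular, $O_k=\sup_J|M_k-M_k(t)|$ satisfies*
$$EO_k^4\le C(k^2w^2+kw),\qquad Ee^{\theta O_k}\le Ce^{C\theta^2kw}\quad(0<\theta\le8).\tag{2}$$

(ii) *For each $N$ there is a martingale $X_0=0,X_1,\dots,X_N$ with*
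$$\sup_JM_k\le X_k+4(Nw)^{1/2}.\tag{3}$$
*Its $k$th increment lies in an $\mathscr F_{k-1}$-measurable interval of length $1$. It equals the upper endpoint if $Y_k$ is to the left of $J$, and the lower endpoint if $Y_k$ is to the right of $J$.*

(iii) *For $x\ge0$,*
$$P\{\max_{k\le N}\sup_JM_k\ge xN^{1/2}\}\le C(1+w)(1+x)e^{-2x^2}.\tag{4}$$

PROOF. Let $\xi_1,\xi_2,\dots$ be independent with law $H$, and let $m$ be an independent Poisson variable with mean $1$. With $\delta_\xi$ the unit mass at $\xi$,
$$E\Big[\sum_{i\le m}\delta_{\xi_i}-H\,\Big|\,\xi_1\Big]=\kappa^{-1}(\delta_{\xi_1}-H).$$
Add an independent centered Poisson measure of intensity $\nu-H$ on $J$. Jensen's inequality now gives (1) for a single summand, conditionally on the past, and also for averages of functionals $\Psi$. Replacing the summands one at a time, from the last to the first, proves (1). Doob's inequality for $\Pi$ gives (2).

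For (ii), take $\Pi$ independent of all $\mathscr F_k$ and put
$$U_k=E\big[\sup_{s\in J}\{M_k(s)+\Pi((N-k)\nu(t,s])\}\,\big|\,\mathscr F_k\big].$$
By the comparison for a single summand, $U_k-M_k(t)$ is a supermartingale, and hence so is $U_k$. Also $U_k\ge\sup_JM_k$ and $U_0\le2\kappa(Nw)^{1/2}$. Given the past, $U_k$ is a nonincreasing function of $Y_k$, constant on each side of $J$, with total decrease $1$. Let $X_k$ be the martingale part of $U_k-U_0$.

For any martingale starting at $0$ whose increments lie in predictable intervals of length $1$, Pinelis (2006, Corollary 2.2 and Theorem 3.1) proves
$$P\{\max_{k\le N}X_k\ge y\}\le\min\{6\bar\Phi(2yN^{-1/2}),\,e^{-2y^2/N}\},\qquad y\ge0.\tag{5}$$
For (iii) we may assume $x\ge3$. Cut $J$ into at most $wx^2+1$ intervals of $\nu$-mass at most $x^{-2}$. By (3) and (5), each contributes at most $6\bar\Phi(2x-8/x)\le Cx^{-1}e^{-2x^2}$.

**(2.2) THEOREM.** *Suppose $g$ is regular. Let $p_n(x,a)$ be the supremum of $P\{D_n^+\ge x\}$ over all shift models with $|Z_j|\le a$ for all $j$. If $x\to\infty$, $x^6/n\to0$ and $0\le a\to0$, then*
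$$p_n(x,a)\sim\big(1+(32/\pi)^{1/2}\gamma ax\big)e^{-2x^2}.$$

**(2.3) THEOREM.** *Suppose $g$ is regular, $a_n\ge0$ is nonincreasing and $\lambda_n>0$ is nondecreasing. Consider the series*
$$\sum n^{-1}\lambda_n^2(1+a_n\lambda_n)e^{-2\lambda_n^2}.\tag{1}$$
*If it converges, and almost surely $|Z_n|\le a_n$ for all large $n$, then almost surely $D_n\le\lambda_n$ for all large $n$. If it diverges, there are shifts with $|Z_n|\le a_n$, each a function of the earlier observations, such that almost surely $D_n^+>\lambda_n$ infinitely often.*

**(2.4) EXTENSION.** *Suppose $g$ is bounded and $E|V_1|<\infty$, with no restriction on the size of the shifts. Then for all $n$ and $x\ge0$,*
$$P\{\max_{k\le n}\sup|M_k|\ge xn^{1/2}\}\le C(1+\|g\|_\infty E|V_1|)(1+x)e^{-2x^2}.$$

**(2.5) COROLLARY.** *Let $\lambda_n>0$ be nondecreasing. Suppose either that $g$ has bounded variation and $Z_n\to0$ almost surely, or that $g$ is bounded and $E|V_1|<\infty$. If*
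$$\sum n^{-1}\lambda_n^3e^{-2\lambda_n^2}<\infty,\tag{1}$$
*then almost surely $D_n\le\lambda_n$ for all large $n$. If (1) fails and $g$ is regular, there are shifts $Z_n\to0$ for which almost surely $D_n>\lambda_n$ infinitely often.*

For example, let $g$ be regular and $2\lambda_n^2=\log\log n+q\log\log\log n$. Without shifts, $\lambda_n$ is an upper function exactly when $q>2$. It is one for all shifts tending to zero exactly when $q>\frac52$. Theorem (2.2) also shows that, for regular $g$, the factor $1+x$ in (2.4) cannot be replaced by a function which is $o(x)$.

**(2.6) A CHANGE OF MEASURE.** Fix $t$ and $0<\theta\le4$. Put $p_j=H_j(t)$, $\delta_j=|p_j-\frac12|$ and $p_j(u)=p_je^u/(1-p_j+p_je^u)$. Up to a fixed time, let $P_{t,\theta}$ have on $\mathscr F_k$ the density
$$L_k(t,\theta)=\prod_{j\le k}\frac{\exp(\theta\chi_{\{Y_j\le t\}})}{1-p_j+p_je^\theta}=\exp\{\theta M_k(t)-k\theta^2/8+\Lambda_k\}.\tag{1}$$
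Since $p_j'(u)=\frac14-(p_j(u)-\frac12)^2$, Taylor's formula gives
$$\Lambda_k=\sum_{j\le k}\int_0^\theta(\theta-u)(p_j(u)-\tfrac12)^2\,du.$$
Consequently
$$\tfrac12\theta^2\sum_{j\le k}(\delta_j-\theta/4)_+^2\le\Lambda_k\le\tfrac12\theta^2\sum_{j\le k}(\delta_j+\theta/4)^2,\qquad \Lambda_k\ge c\theta^2\sum_{j\le k}\delta_j^2.\tag{2}$$
The last inequality needs comment only for terms with $\delta_j<\theta/2$. We have $p_j'(u)\ge\frac3{16}$ while $|p_j(u)-\frac12|\le\frac14$. Thus $|p_j(u)-\frac12|\le\theta/64$ only on an interval of length at most $\theta/6$, and every term of $\Lambda_k$ is at least $c\theta^4$.

Let $\tilde M_k$ be defined like $M_k$, but with the conditional laws under $P_{t,\theta}$. These are obtained by multiplying $H_j$ by a constant in $[1,e^\theta]$ to the left of $t$, and by a constant at most $1$ to the right. Hence the drift $M_k-\tilde M_k$ is largest at $t$, where it equals $\sum_{j\le k}(p_j(\theta)-p_j)$. It follows that
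$$\sup(M_k-\tilde M_k)\le k\theta/4,\qquad M_k(t)=\tilde M_k(t)+k\theta/4-O\Big(\theta\sum_{j\le k}\delta_j^2+k\theta^3\Big).\tag{3}$$

**(2.7) LEMMA.** *Suppose $g$ is regular, $|Z_j|\le\bar a$ for all $j$, and $|Z_j|\le a$ for $j>n/4$. For $x\ge1$, $A\ge0$ and $b=xn^{1/2}$,*
$$P\{\max_{k\le n}\sup_{|t|\ge a+A/x}M_k(t)\ge b\}\le C(e^{-cA^2}+e^{-cx^2})e^{-2x^2},\tag{1}$$
$$P\{\max_{k\le n}\sup M_k\ge b\}\le C(1+ax)e^{-2x^2}.\tag{2}$$

PROOF. We may assume that $x$ is large and $x\le n^{1/2}$. Let $\theta=4xn^{-1/2}$. Take an interval $J$ of envelope mass at most $x^{-2}$ with left endpoint $t$, and put $d=\min\{(|t|-a)_+,1\}$. We claim that
$$P\{\max_{k\le n}\sup_JM_k\ge b\}\le Cx^{-1}\exp(-2x^2-cx^2d^2).\tag{3}$$

Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $S=\sup_JM_{n_1}$. By (2.1.3) and (2.1.5), the level $0.8b$ is reached on $J$ by time $n_1$ with probability at most $Ce^{-2.56x^2}$. If it is not, apply the same inequalities to the remaining steps, and use $\bar\Phi(z)\le z^{-1}e^{-z^2/2}$ and $2y^2/n_2\ge\theta y-n_2\theta^2/8$. The conditional probability of reaching $b$ is then at most
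$$Cx^{-1}\exp\{-\theta(b-S)+n_2\theta^2/8\}.$$
For $n/4<j\le n_1$ we have $\delta_j\ge cd$, so $\Lambda_{n_1}\ge cx^2d^2$. Also $S-M_{n_1}(t)\le\sup_J\tilde M_{n_1}-\tilde M_{n_1}(t)$. Applying (2.1.2) under $P_{t,\theta}$, we get
$$Ee^{\theta S}=e^{n_1\theta^2/8}E_{t,\theta}\,e^{\theta(S-M_{n_1}(t))-\Lambda_{n_1}}\le Ce^{n_1\theta^2/8-cx^2d^2}.$$
Since $\theta b-n\theta^2/8=2x^2$, this proves (3).

Cut each half-line in (1), starting from its finite end, into $O(x^2)$ intervals of envelope mass $x^{-2}$, the last possibly lighter. Each has length at least $cx^{-2}$, and summing (3) gives (1). For (2), take $A=0$ and add $O(ax^2+1)$ intervals covering $[-a,a]$.

**(2.8) LEMMA.** *Suppose $g$ is regular. Fix $\rho>0$ so that $\gamma/2\le g\le2\gamma$ and $\frac14\le G\le\frac34$ on $[-2\rho,2\rho]$. Let $T_k$ be the smallest maximizer of $M_k$ on $[-\rho,\rho]$. Suppose $|Z_j|\le\rho$, $|t|\le\rho$ and $\theta\le1$. Put $\beta=\gamma/44$ and*
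$$\zeta_k=\theta\sup_{|s|\le\rho}[M_k(s)-M_k(t)+\beta\theta k|s-t|].$$
*Then for all $N,k\ge1$ and $y\ge0$,*
$$P_{t,\theta}\{\max_{N\le i\le4N}\zeta_i\ge y\}\le Ce^{-cy},\qquad E_{t,\theta}(T_k-t)^2\le C(\theta^2k)^{-2}.\tag{1}$$

PROOF. The maximizer exists by upper semicontinuity. Since $\frac14\le p_j\le\frac34$, both multiplying constants in (2.6) differ from $1$ by at least $\theta/11$. So each step's drift at $s$ is smaller than its drift at $t$ by at least $2\beta\theta|s-t|$. For $i\ge N$ this gives
$$\zeta_i\le\theta\sup_{|s|\le\rho}[\tilde M_i(s)-\tilde M_i(t)-\beta\theta N|s-t|].$$
The right side is a $P_{t,\theta}$-submartingale, and the new conditional densities are at most $6\gamma$ on $[-\rho,\rho]$. Use Doob's inequality, and (2.1.1) on each side of $t$. It then suffices to bound $E\exp(c\theta\sup_{r\ge0}Q(r))$ for
$$Q(r)=\pm\Pi(24\gamma Nr)-\beta\theta Nr.$$
For small $c$, the process $\exp(2c\theta Q(r))$ is a supermartingale. Thus $P\{\theta\sup Q\ge y\}\le e^{-2cy}$, and the expectation is at most $2$. The second assertion follows from $\beta\theta^2k|T_k-t|\le\zeta_k$.

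**(2.9) LEMMA.** *Suppose $N\to\infty$, $u\to\infty$ and $u^6/N\to0$. For each $N$ let $X_0=0,\dots,X_N$ be a martingale whose increments lie in predictable intervals of length $1$, with conditional variances tending uniformly to $\frac14$. Then, uniformly in real $v$,*
$$ue^{u^2/2+uv}P\{X_N\ge\tfrac12(u+v)N^{1/2}\}\le\varphi(v)+o(1).$$

PROOF. By (2.1.5), the left side is at most $12\varphi(v)$ for $v\ge-u/2$, and at most $ue^{-u^2/8}$ otherwise. We may therefore assume $v$ bounded.

Put $y=\frac12(u+v)N^{1/2}$ and $R=N^{1/6}$, and let $\tau$ be the first $k$ with $X_k\ge y-R$. If $X_N\ge y$, then $N-\tau>R-1$ and $X_N>X_\tau$. The martingale central limit theorem, applied after $\tau$, gives
$$P\{X_N\ge y\}\le(\tfrac12+o(1))P\{\tau\le N\}.$$

By the Skorokhod representation (Hall and Heyde (1980), Theorem A.1), $X_k$ is a Brownian motion sampled at increasing stopping times. Their increments have conditional means at most $\frac14$ and conditional $r$th moments at most $C^rr!$. By Bernstein's inequality, the $N$th time exceeds $N/4+N^{2/3}$ with probability at most $e^{-cN^{1/3}}$. Hence
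$$P\{\tau\le N\}\le2\bar\Phi\big((y-R)(N/4+N^{2/3})^{-1/2}\big)+e^{-cN^{1/3}}=(2+o(1))\bar\Phi(u+v).$$
Finally, $ue^{u^2/2+uv}\bar\Phi(u+v)=\varphi(v)+o(1)$.

**(2.10) PROOF OF THEOREM 2.2.** Fix $0<\eta<1$ and $K,A>0$. Put
$$b=xn^{1/2},\quad\theta=4xn^{-1/2},\quad n_2=\lceil\eta n\rceil,\quad n_1=n-n_2,\quad u=\tfrac12\theta n_2^{1/2},\quad\ell=K/(\gamma n_1\theta^2).$$
Then $u\sim2x\eta^{1/2}$ and $x\theta\to0$. Cover $[-a-A/x,a+A/x]$ by consecutive intervals $J=[t,t+\ell]$. Write
$$d(t)=(|t|-a)_+,\qquad q(t)=\exp\{-8(1-\eta)\gamma^2x^2d(t)^2\}.$$
The interval and the shifts may vary arbitrarily with $n$, so the limits below are uniform in both.

*The local limit.* Let $W(s)=B(s)-|s|/2$, where $B$ is a two-sided Brownian motion, and put
$$W_n(s)=\theta[M_{n_1}(t+s/(\gamma n_1\theta^2))-M_{n_1}(t)].$$
Under $P_{t,\theta}$, the pair $(W_n,\,2n_1^{-1/2}\tilde M_{n_1}(t))$ converges in law, locally uniformly in $s$, to $(W,\xi)$. Here $\xi$ is standard normal and independent of $W$.

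Indeed, $p_j\to\frac12$ uniformly, and the conditional densities near $t$ tend uniformly to $\gamma$. The multiplying constants in (2.6) are $1\pm\theta/2+o(\theta)$. Thus the drift of $W_n(s)$ tends to $-|s|/2$, and its summed conditional covariances tend to those of $B$. Its summed conditional covariance with the second coordinate is $O(1/x)$. The martingale increments tend uniformly to zero, so the martingale central limit theorem gives the finite-dimensional convergence. On an $s$-interval of length $h$, (2.1.2) bounds the fourth moment of the centered oscillation by $C(h^2+\theta^2h)$, which gives tightness.

Let $S=\max_JM_{n_1}$ and $\Delta=\theta(S-M_{n_1}(t))$. By (2.1.2), $E_{t,\theta}e^{2\Delta}$ is bounded. Hence $e^\Delta$ is uniformly integrable, and its mean tends to $\mathscr H(K)=Ee^{W^*}$, where $W^*=\max_{[0,K]}W$. Integration of the formula
$$P\{W^*>y\}=\bar\Phi((y+K/2)K^{-1/2})+e^{-y}\bar\Phi((y-K/2)K^{-1/2})$$
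against $e^y\,dy$ gives $\mathscr H(K)\sim K/2$ as $K\to\infty$.

Define $v$ by $b-S=\frac12(u+v)n_2^{1/2}$. By (2.6.2) and (2.6.3),
$$v=-2n_2^{-1/2}\tilde M_{n_1}(t)+o_P(1)\quad\text{on }\{\Lambda_{n_1}\le x^{1/2}\},\tag{1}$$
where $o_P$ refers to $P_{t,\theta}$. The first term has a centered normal limit $v_0$ with variance $(1-\eta)/\eta$, so $E\varphi(v_0)=(\eta/2\pi)^{1/2}$.

For an event $\mathcal E$, put $r=ue^{u^2/2+uv}P(\mathcal E\mid\mathscr F_{n_1})$. Since $u^2/2+uv=\theta(b-S)-n_2\theta^2/8$, (2.6.1) gives
$$P(\mathcal E)=u^{-1}e^{-2x^2}E_{t,\theta}[re^{\Delta-\Lambda_{n_1}}].\tag{2}$$

*The upper bound.* Take $\mathcal E=\{\max_JM_n\ge b\}$ and apply Lemma (2.1)(ii) to the last $n_2$ steps, with $w=2\gamma\ell$. Each endpoint value of an increment has conditional probability tending to $\frac12$, so Lemma (2.9) applies. It gives
$$r\le e^\varepsilon\varphi(v)+o(1),\qquad\varepsilon=4(2K\eta/(1-\eta))^{1/2},$$
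with a nonrandom remainder. By (2.6.2), $e^{-\Lambda_{n_1}}\le q(t)+o(1)$. The event $\{\Lambda_{n_1}>x^{1/2}\}$ contributes $o(1)$ to the expectation in (2). Therefore
$$P\{\max_JM_n\ge b\}\le\frac{e^{-2x^2}}{2x(2\pi)^{1/2}}\,[e^\varepsilon\mathscr H(K)q(t)+o(1)].\tag{3}$$

*The lower bound.* Put $Z_1=0$. For $1\le k\le n_1$ let $Z_{k+1}$ be the point of $[-a,a]$ nearest to $T_k$, and keep the shift constant afterwards. If $z$ is the point of $[-a,a]$ nearest to $t$, then $|Z_{k+1}-z|\le\min\{2a,|T_k-t|\}$. By (2.8.1),
$$\theta^2E_{t,\theta}\sum_{j\le n_1}(Z_j-z)^2\le4a^2\theta^2+\int_0^\infty\min\{4a^2,Cy^{-2}\}\,dy\le Ca\to0.$$
Since $\delta_j\le(\gamma+o(1))(d(t)+|Z_j-z|)$, (2.6.2) now gives $e^{-\Lambda_{n_1}}\ge q(t)-o_P(1)$. In particular, the event in (1) has probability tending to one.

Write $T=T_{n_1}$ and take $\mathcal E=\{t<T<t+\ell,\ M_n(T)\ge b\}$. These events are disjoint for different $J$. Given $\mathscr F_{n_1}$, the variable $M_n(T)-M_{n_1}(T)$ is a centered binomial. When $T\in J$, its success probability $p$ satisfies $|p-\frac12|\le(\gamma A+o(1))/x$. For bounded $v$, Cramér's moderate deviation theorem shows that it is at least $b-S$ with probability
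$$(1+o(1))\,\bar\Phi\big((u+v)(4p(1-p))^{-1/2}\big).$$
Hence $r\ge\chi_{\{t<T<t+\ell\}}e^{-8\eta\gamma^2A^2}\varphi(v)-o_P(1)$.

By (2.8.1), $\gamma n_1\theta^2(T-t)$ is tight. It therefore converges, jointly with the local limit, to the almost surely unique maximizer $T^*$ of $W$. The variables $\sup_{s\le0}W(s)$ and $\sup_{s\ge K}W(s)-W(K)$ are standard exponential, independent of each other and of $W$ on $[0,K]$. Thus
$$E[e^{W^*};0<T^*<K]=E[e^{W^*}(1-e^{-W^*})(1-e^{W(K)-W^*})]\ge\mathscr H(K)-2.$$
Fatou's lemma in (2) gives
$$P(\mathcal E)\ge\frac{e^{-2x^2}}{2x(2\pi)^{1/2}}\,[e^{-8\eta\gamma^2A^2}(\mathscr H(K)-2)q(t)-o(1)].\tag{4}$$

*Summation.* There are $O(x+ax^2)$ intervals, and
$$\sum_Jq(t)\sim\frac{16(1-\eta)\gamma x}{K}\Big(2ax+\int_{-A}^Ae^{-8(1-\eta)\gamma^2y^2}dy\Big).$$
Sum (3) and (4) over $J$, and use (2.7.1) for the rest of the line. Then let $\eta\to0$, $K\to\infty$ and $A\to\infty$, in this order. Both bounds become
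$$4\gamma(2\pi)^{-1/2}\big(2ax+\gamma^{-1}(\pi/8)^{1/2}\big)e^{-2x^2},$$
which is the asserted expression.

**(2.11) PROOF OF THEOREM 2.3.** *Convergence.* Necessarily $\lambda_n\to\infty$, and we may assume $\lambda_n\le\log n$ for large $n$. Replacing each $Z_n$ by the nearest point of $[-a_n,a_n]$ changes $M_n$ by an almost surely bounded amount. It is therefore enough to prove $D_n\le\lambda_n-1/\lambda_n$ eventually when $|Z_n|\le a_n$ for all $n$.

Let $N=2^i$ and $\lambda=\lambda_N$. Split $(N,2N]$ into $O(\lambda^2)$ blocks of length at most $2N/\lambda^2$. A violation in a block ending at $n$ implies $\max_{k\le n}\sup|M_k|\ge(\lambda-3/\lambda)n^{1/2}$. By (2.7.2), the probability of a violation in $(N,2N]$ is at most
$$C\lambda^2(1+a_{N/4}\lambda)e^{-2\lambda^2}.$$
For large $N$ this only increases if $\lambda$ is replaced by $\lambda_{N/4}$. The condensation test and the Borel–Cantelli lemma finish this part.

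*Divergence.* Replace $a_n$ by $\min\{a_n,a_0\}$, where $a_0>0$ is small and depends only on $g$. Replace $\lambda_n$ by $\max\{\lambda_n,\mu_n\}$, where $2\mu_n^2=\log\log n$, $n\ge3$. The series still diverges. This is clear for the first change. If the second affects infinitely many terms, then $\lambda_n=\mu_n$ infinitely often, and for such $n$ the terms with indices in $[n^{1/2},n]$ sum to at least $c\mu_n^2$.

Put $Z_1=0$ and let $Z_{k+1}$ be the point of $[-a_{k+1},a_{k+1}]$ nearest to $T_k$. If the assertion fails, then for some $n_0$ the stopping time
$$\tau=\inf\{k\ge n_0;\ M_k(T_k)>\lambda_kk^{1/2}\}$$
is infinite with probability $\alpha>0$. Let $N=4^i$, $\lambda=\lambda_{4N}$ and $a=a_{4N}$. We shall show that
$$P\{N<\tau\le4N\}\ge c_\alpha\lambda^2(1+a\lambda)e^{-2\lambda^2}\tag{1}$$
for all large $N$ with $\lambda\le1.01\mu_N$. The right sides have an infinite sum over all $i$, and a finite sum over those with $\lambda>1.01\mu_N$. Since the events are disjoint, (1) yields a contradiction.

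Put
$$I=[-a-1/\lambda,\,a+1/\lambda],\qquad\Theta=[4\lambda(3N)^{-1/2},\,4\lambda(2N)^{-1/2}].$$
The next four statements refer to $P_{t,\theta}$ and hold uniformly for $(t,\theta)\in I\times\Theta$.

(a) There is a constant $A$, depending on $\alpha$, such that with probability at least $1-\alpha/4$,
$$\theta^2\sum_{j\le4N}\delta_j^2\le A,\qquad\max_{N\le k\le4N}\zeta_k\le A.\tag{2}$$
Indeed, $\delta_{k+1}\le2\gamma(|T_k-t|+1/\lambda)$ for $1\le k<4N$, and $N\theta^2\le8\lambda^2$. By (2.8.1), the first quantity in (2) has mean at most $C+C\int_0^\infty\min\{1,y^{-2}\}dy$. The second is covered directly by (2.8.1).

(b) Apart from an event of probability $o(1)$, (2) implies $\tau\le4N$. For by (2.6.3), on (2) we have $M_{4N}(t)=N\theta+O_P(N^{1/2})$, whereas $N\theta\ge(4/3)^{1/2}\lambda(4N)^{1/2}$.

(c) The probability of $N/\lambda^3\le\tau\le N$ is $o(1)$. For $k$ in this range, $\lambda_k\ge\mu_k\ge0.98\lambda$ and $k\theta/4\le\lambda(k/2)^{1/2}$. So $\tau=k$ requires $\sup_{[-\rho,\rho]}\tilde M_k\ge\lambda k^{1/2}/4$. By (2.1.4), applied to $O(\log\lambda)$ dyadic ranges of $k$, the probability is $O(\lambda e^{-\lambda^2/18}\log\lambda)$.

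(d) The probability of $\tau>N/\lambda^3$ is at least $\alpha-o(1)$. For at $k=\lfloor N/\lambda^3\rfloor$ we have $EL_k^2\le e^{C\theta^2k}\to1$, so $P_{t,\theta}$ and $P$ differ on $\mathscr F_k$ by $o(1)$ in total variation.

Thus, with $P_{t,\theta}$-probability at least $\alpha/2$, both (2) and $N<\tau\le4N$ hold. On this event we bound
$$\bar L=\int_I\int_\Theta L_\tau(s,\theta')\,d\theta'\,ds.$$
The definition of $\tau$ gives $M_\tau(t)\le\lambda\tau^{1/2}+1$. Hence, by (2),
$$M_\tau(s)\le\lambda\tau^{1/2}+1+A/\theta-\beta\theta N|s-t|.$$
By (2.6.2), the term $\Lambda_\tau$ belonging to $(s,\theta')$ is at most $C(A+1+N\theta^2(s-t)^2)$, with $C$ independent of $A$. As $|s-t|\le2a_0+2/\lambda$ and $a_0$ is small, the linear term in $|s-t|$ absorbs the quadratic one. We obtain
$$L_\tau(s,\theta')\le C_A\exp\{2\lambda^2-(\theta'\tau^{1/2}-4\lambda)^2/8-c\lambda^2|s-t|\}.$$
Integration gives $\bar L\le\Gamma$, where $\Gamma=C_A'e^{2\lambda^2}\lambda^{-2}N^{-1/2}$.

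The event $\mathcal E=\{N<\tau\le4N,\ \bar L\le\Gamma\}$ is determined at time $\tau\wedge4N$ and does not depend on $(t,\theta)$. Therefore
$$\Gamma P(\mathcal E)\ge E[\bar L;\mathcal E]=\int_I\int_\Theta P_{t,\theta}(\mathcal E)\,d\theta\,dt\ge c\alpha(1+a\lambda)N^{-1/2}.$$
This proves (1).

**(2.12) PROOF OF EXTENSION 2.4 AND COROLLARY 2.5.** Rescale so that $\|g\|_\infty=1$. We may assume $2\le x\le n^{1/2}$. Put $\theta=4xn^{-1/2}$ and $b=xn^{1/2}$. For each integer $l$, let $\sigma_l$ be the first $k$ with $\sup_{[l,l+1]}M_k\ge1+2/\theta$. We first show that
$$E\#\{l;\sigma_l\le k\}\le C(1+E|V_1|)(\theta^2k+\theta^4k^2).\tag{1}$$

Let $R=\lceil\log_2k\rceil$. Let $\Delta_{l,r}$ be the largest absolute increment of any $M_i$, $i\le k$, over a dyadic subinterval of $(l,l+1]$ of length $2^{-r}$. Rounding $s$ upward to a multiple of $2^{-R}$ lowers $M_i(s)$ by at most $1$. Hence $\sigma_l\le k$ implies
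$$\max_{i\le k}M_i(l)\ge1/\theta\qquad\text{or}\qquad\sum_{r=0}^R\Delta_{l,r}\ge1/\theta.$$

For every $z$ we have $\sum_lG(l-z)(1-G(l-z))\le1+2E|V_1|$. By Doob's inequality, the expected number of $l$ of the first kind is at most $(1+2E|V_1|)\theta^2k$.

For an interval $J$ of length $2^{-r}$, put $h=\sum_{j\le k}H_j(J)\le k2^{-r}$. The Burkholder–Rosenthal inequality (Hall and Heyde (1980), Theorem 2.11) bounds the fourth moment of the largest absolute increment over $J$ by $CE(h^2+h)$. Summing over all dyadic $J$ of this length gives $E\sum_l\Delta_{l,r}^4\le Ck^22^{-r}$ for $r\le R$. By Minkowski's inequality, $E\sum_l(\sum_r\Delta_{l,r})^4\le Ck^2$. Markov's inequality completes the proof of (1).

Next, for $1\le N\le n$ and $x'=yN^{-1/2}$,
$$2x'^2=\theta y-N\theta^2/8+2(x'-\theta N^{1/2}/4)^2,\qquad\theta N^{1/2}/4\le x.$$
So by (2.1.4), a rise of $y$ somewhere on $[l,l+1]$ within $N$ steps has conditional probability at most $Cx\exp(-\theta y+N\theta^2/8)$. This is trivially true also for $y\le0$ or $N=0$.

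The level $b$ cannot be reached on $[l,l+1]$ before $\sigma_l$, and at that time the supremum there is at most $2+2/\theta$. Taking $N=n-\sigma_l$ and $y=b-2-2/\theta$, we get
$$P\{\max_{k\le n}\sup M_k\ge b\}\le Cxe^{-2x^2}\,E\sum_le^{-\theta^2\sigma_l/8}.$$
By (1), the last expectation is at most $C(1+E|V_1|)$. This proves Extension (2.4).

The first assertion of the corollary follows by the convergence argument of (2.11), with a different tail bound in place of (2.7.2). If $g$ has bounded variation and $Z_n\to0$, truncate the shifts at $1$ and use (2.1.4) on the whole line with the envelope measure. In the other case use Extension (2.4).

If (2.5.1) fails, let $a_n$ be the reciprocal of the $n$th partial sum of that series. Then $a_n\downarrow0$, and the series (2.3.1) diverges by the Abel–Dini theorem. Theorem (2.3) supplies the required shifts.
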